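# Spontaneous Periodicity in Maximum Entropy Scattering Models of Spatial Point Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the point processes that have maximum entropy, relative to a homogeneous compound Poisson process, given their first-order Gabor scattering moments. Although the reference process and the measurements are translation invariant, we show that the resulting process can be periodic. Suppose the filters share one frequency, have large and well separated scales $s$, and are weighted by $s^{-a}$ with $0<a<1$. Then, in every dimension, each stationary infinite-volume model is a random shift of a periodic process that is close to an explicit inhomogeneous Poisson process. On the line the range $a<1$ is sharp. With wavelets in place of these filters, translation invariance is never broken in dimensions one and two.

## 1. Introduction

A common way to synthesize a random signal is to measure a few statistics with a convolutional network and then sample the most random signal consistent with them [7]. The scattering transform [2] and its expected moments [3] give a mathematical model of such statistics. They have been used in this way to generate textures and spatial point patterns [4, 5, 6].

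Perlmutter, He and Hirn [1] replaced the wavelets in the scattering transform by Gabor filters, whose scale and frequency vary independently. They computed the small-scale moments of compound Poisson processes with periodic intensity, and proposed synthesis as future work. Their invariant moments average over position, whereas their processes are not stationary. This suggests a question: *can these moments turn a homogeneous Poisson process into a periodic one?*

On a finite torus the maximum entropy law is always stationary. The question therefore concerns the infinite-volume limit, for which Bruna and Mallat [4] restrict their attention to models without a phase transition. We show that a transition does occur for Gabor filters, find its exact threshold on the line, and prove that it is impossible for wavelets in dimensions one and two. Separating scale from frequency thus changes which processes can be synthesized.

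The closest earlier results come from statistical mechanics. Order induced by slowly decaying lattice interactions goes back to Dyson [8]. For rotators on $\mathbb Z$ with coupling $|x|^{-1-a}$, the threshold is $a=1$ [10, 11]; see [9] for the plane. These proofs of order use correlation inequalities or reflection positivity. We have neither tool here, since the interaction is many-body and the phase of a point is tied to its position. Periodic states in the continuum are known for one-dimensional jellium [12, 13], whose interaction is not summable, and in the infinite-range limit [14]. Israel [15] obtained summable lattice interactions that break translation invariance by a nonconstructive argument. We know of no earlier proof of symmetry breaking in a scattering model.

Section 2 defines the models. Section 3 states the symmetry breaking results, and Section 4 compares them with wavelets and faster decaying weights. Section 5 gives examples and Section 6 concludes. The proofs are in the appendices.

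## 2. Maximum Entropy Scattering Models

Let $w\ge0$ be a $C^2$ function on $\mathbb R^d$, supported in $[0,1]^d$, with $\int w=1$. As in [1], the filter with scale $s$ and frequency $\xi$ is
$$g_\gamma(t)=w(t/s)e^{i\xi\cdot t},\qquad \gamma=(s,\xi).$$
A signal is a measure $Y=\sum_kA_k\delta_{t_k}$ for which $N=\sum_k\delta_{t_k}$ is locally finite. We write $Y_\Lambda$ for its restriction to $\Lambda$ and $\theta_tY=Y(\cdot+t)$ for its translates. Under the reference law $\Pi$, the process $N$ is Poisson with constant intensity $\lambda>0$, and the charges $A_k$ are i.i.d. with a law $\nu$ on $[-1,1]\setminus\{0\}$.

The invariant first-order moments of a $T$-periodic random signal are
$$SY(\gamma,p)=T^{-d}\int_{[0,T]^d}\mathbb E|g_\gamma*Y(t)|^p\,dt .$$
The same formula applies to a stationary signal, with any $T$.

Fix filters $\gamma_j=(s_j,\xi_j)$ and weights $\beta_j\ge0$ with $B=\sum_j\beta_j<\infty$. On the torus of side $T$, let $P_T$ have density proportional to
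$$\exp\Big(\sum_j\beta_js_j^{-d}\int_{[0,T]^d}|g_{\gamma_j}*Y(t)|\,dt\Big)\tag{1}$$
with respect to $\Pi$. Any law $P$ with the same moments $SY(\gamma_j,1)$ as $P_T$ satisfies
$$\mathrm{KL}(P|\Pi)=\mathrm{KL}(P|P_T)+\mathrm{KL}(P_T|\Pi),$$
where KL is relative entropy. So $P_T$ is the maximum entropy law for its moments, and the $\beta_j$ are Lagrange multipliers. We take $p=1$ because, for $p>1$, a cluster of $n$ points contributes order $n^p$ to the exponent and the density cannot be normalized.

To pass to $\mathbb R^d$, define for each bounded set $\Lambda$
$$U_\Lambda(Y)=\sum_j\beta_js_j^{-d}\int_{\mathbb R^d}\big(|g_{\gamma_j}*Y|-|g_{\gamma_j}*Y_{\Lambda^c}|\big)\,dt.\tag{2}$$
Adding one point in $\Lambda$ changes $U_\Lambda$ by at most $B$, so the interaction is summable.

We call $P$ a **scattering Gibbs process** if, for every bounded $\Lambda$, the law of $Y_\Lambda$ given $Y_{\Lambda^c}$ has density proportional to $e^{U_\Lambda}$ with respect to $\Pi$. Stationary ones exist, and arise as subsequential limits of $P_T$ (Appendix A).

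For a stationary scattering Gibbs process and $\xi\ne0$, the **Bragg amplitude** at $\xi$ is the $\mathbf L^1$ limit
$$\Gamma=\lim_{s\to\infty}s^{-d}\int_{[0,s]^d}e^{-i\xi\cdot t}\,Y(dt).$$
It satisfies
$$\Gamma(\theta_tY)=e^{i\xi\cdot t}\,\Gamma(Y),\qquad \mathbb E|\Gamma|=\lim_{s\to\infty}s^{-d}SY((s,\xi),1).\tag{3}$$
Thus $\Gamma\neq0$ means that the signal has a periodic component whose phase is coherent over all of space.

## 3. Symmetry Breaking for Filters of Fixed Frequency

In this section the frequency is fixed and the scale varies:
$$\xi_j=\xi\ne0,\qquad s_j=s_0M^j,\qquad \beta_j=\beta M^{-aj},\qquad j\ge0,\tag{4}$$
where $M>1$ and $a,\beta>0$. With $I_0$ the modified Bessel function, set
$$\psi_0(b)=\lambda\int\big(I_0(bA)-1\big)\,\nu(dA),\qquad \mu=\frac{\psi_0(\beta)}{2\beta}>0 .$$

### 3.1 Periodic states

Each filter rewards points for lining up with a wave of frequency $\xi$ inside its window, but it is indifferent to the phase of that wave. The first theorem shows that these local phases lock together.

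**Theorem 1.** *Let $d\ge1$, $\lambda,\beta>0$, $\xi\neq0$ and $0<a<1$. There is an $M_0$, and for each $M\ge M_0$ an $s_*$, such that for $s_0\ge s_*$ every stationary scattering Gibbs process $P$ for (4) satisfies*
$$|\Gamma|\ge\mu\quad\text{almost surely.}$$
*Let $P^\circ$ be the law of $Y$ after it has been shifted along $\xi$, by less than one wavelength, so that $\Gamma>0$. Then $P^\circ$ is also a scattering Gibbs process, and it is invariant under $\theta_t$ if and only if $\xi\cdot t\in2\pi\mathbb Z$. The law $P$ is the uniform mixture of the translates of $P^\circ$ over one wavelength.*

No lower bound on $\lambda$ or $\beta$ is needed. The conclusion holds at a fixed finite $s_0$, so it is not a statement about a mean-field limit.

The proof replaces the moduli in (1) by real parts, one scale at a time. The error at scale $s_J$ must be small compared with the weight of the next scale. To bound it, we align the local phases by shifting points cyclically inside small cubes. This disturbs the finer scales by an amount governed by $\sum_{j<J}\beta_js_j/s_J$, which is much smaller than $\beta_J$ when $a<1$ and $M$ is large. The disturbance is reduced further by the phase coherence already proved at the finer scales, and this makes the errors summable.

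### 3.2 The limiting Poisson process

Let $\Pi^*$ be the law under which the pairs $(t_k,A_k)$ form a Poisson process with intensity
$$\lambda\,e^{BA\cos(\xi\cdot t)}\,dt\,\nu(dA).$$

**Theorem 2.** *In the setting of Theorem 1, fix $M\ge M_0$ and let $s_0\to\infty$. Then $\mathbb E|\Gamma|\to\psi_0'(B)$, and $P^\circ\to\Pi^*$ in total variation on every bounded set. Both limits are uniform in the choice of $P$.*

For unit charges, $\Pi^*$ is one of the periodic inhomogeneous Poisson processes studied in [1]. Here it arises from a model that contains no preferred location.

## 4. Comparison to Wavelets and Rapidly Decaying Weights

A slow deformation of space changes the phase across a window by an amount proportional to $s|\xi|$. For wavelets this product is bounded, so even the largest filters offer little resistance to deformation. The next theorem makes this precise, using the method of Pfister [17] and Fröhlich and Pfister [18].

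**Theorem 3.** *Let $d\le2$, and assume one of the following:*

1. $\sum_j\beta_j(1+s_j|\xi_j|)^2<\infty$;
2. *the filters and weights are given by (4), with $a\ge d$ and arbitrary $M>1$ and $s_0>0$.*

*Then every scattering Gibbs process is stationary, and its Bragg amplitude at each nonzero frequency vanishes almost surely.*

The first case includes every finite filter bank. It also includes every wavelet bank, $|\xi_j|\le C/s_j$, with any summable nonnegative weights. Theorems 1 and 3 together locate the threshold on the line.

**Corollary.** *For $d=1$ and given $\lambda,\beta,\xi$, the model (4) has a nonstationary scattering Gibbs process for some $M$ and $s_0$ if and only if $a<1$.*

## 5. Illustrations

The following examples are consequences of the theorems and involve no simulation. Take $d=1$, and let $w$ be the normalized smooth bump used in the experiments of [1].

**Unit charges.** The limiting intensity is $\lambda e^{B\cos\xi t}$ and the limiting Bragg amplitude is $\lambda I_1(B)$. For small $B$ the intensity is close to $\lambda(1+B\cos\xi t)$, the sinusoidal form used in [1].

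**Rademacher charges.** The limiting point intensity is $\lambda\cosh(B\cos\xi t)$, and the mean charge density is $\lambda\sinh(B\cos\xi t)$. Clusters of alternating sign appear every half wavelength.

**Modified filter banks.** In either example, periodicity disappears if the bank is truncated at any finite scale. It also disappears if we keep all the scales and weights but use the wavelet frequencies $\xi_j=M^{-j}\xi$.

## 6. Conclusion

One layer of translation-invariant Gabor measurements can generate periodic point processes, while wavelet measurements cannot do so on the line or in the plane. Our proof needs $M$ and $s_0$ to be large, so it covers sparse subfamilies of the dyadic scales but not $M=2$. The threshold is determined only for $d=1$. The ranges $1\le a<2$ for $d=2$ and $a\ge1$ for $d\ge3$ are not settled here.

## Appendix A. Preliminary Facts

We use three standard properties of Gibbs measures [20]. Conditioning on a tail event or a tail variable preserves the Gibbs property. Every Gibbs measure is a mixture of extremal ones. Distinct extremal ones are mutually singular.

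**Lemma 1.** *Let $W$ be a function of the signal in a bounded region or a torus, which changes by at most $b$ when one point is added. Let $\mathbb E_W$ refer to the law with density proportional to $e^W$. Under this law, $N$ is stochastically dominated by a Poisson process of intensity $\lambda e^b$. For any integrable $W'$,*
$$\log\mathbb E_\Pi e^{W'}\ge\log\mathbb E_\Pi e^W+\mathbb E_W(W'-W).\tag{5}$$
*If $W'\ge W-\int G\,dN$ with $G\ge0$ deterministic, the last term is at least $-\lambda e^b\int G$.*

*Proof.* The conditional intensity is at most $e^b$ times that of $\Pi$, and such a bound implies Poisson domination [19]. Inequality (5) is Jensen's inequality. ∎

**Existence.** For fixed $\Lambda$ and large $T$, the density of $Y_\Lambda$ under $P_T$ is at most $e^{\lambda|\Lambda|+BN(\Lambda)}$. By uniform integrability and a diagonal argument, a subsequence of $P_T$ converges on all bounded local functions to a stationary law.

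Discarding the filters with $j\ge J$ changes $U_\Lambda$ by at most $N(\Lambda)\sum_{j\ge J}\beta_j$. For large $J$, it therefore changes the conditional laws by a uniformly small amount in total variation. The truncated conditional laws are local, and they agree with their torus versions for large $T$. Hence the limit is a scattering Gibbs process.

**The Bragg amplitude.** Let $P$ be a stationary scattering Gibbs process. By Lemma 1, $X=\int w(x)e^{-i\xi\cdot x}Y(dx)$ belongs to $\mathbf L^2(P)$. For a bounded, compactly supported probability density $v$, put $v_s=s^{-d}v(\cdot/s)$.

Apply the mean ergodic theorem to the unitary group $X\mapsto e^{-i\xi\cdot t}X\circ\theta_t$. It shows that $\int(v_s*w)(x)e^{-i\xi\cdot x}Y(dx)$ converges to an invariant vector $\Gamma$ that does not depend on $v$. Since $\|v_s*w-v_s\|_{\mathbf L^1}\to0$, we also have $\int v_s(x)e^{-i\xi\cdot x}Y(dx)\to\Gamma$ in $\mathbf L^1(P)$. This proves (3). Passing to an almost surely convergent subsequence gives a tail measurable version of $\Gamma$.

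## Appendix B. Proof of Theorem 1

### B.1 Notation and the main estimate

After rotating and dilating space, and translating and rescaling the window, we may assume that $\xi=2\pi e_1$, that $w$ is supported in the unit ball, and that $\int z\,w(z)\,dz=0$. Constants $C$ depend only on $d,w,\lambda,\nu,\beta,a$. In particular they do not depend on $M$, $s_0$, $J$ or $T$.

Set
$$\zeta=\frac{(1-a)^2}4,\qquad\epsilon_j=\frac{4^{-j}}M,\qquad c=\frac\mu{12},\qquad B_J=\sum_{j\ge J}\beta_j .$$
We assume throughout that $M^a\ge2$, $M^\zeta\ge8$ and $s_0^\zeta\ge M$. Then
$$B_J\le2\beta_J,\qquad \sum_{j<J}\beta_js_j\le2M^{a-1}\beta_Js_J,\qquad s_J^{-a}\le\beta_J/\beta,\qquad s_J^{-\zeta}\le\epsilon_J.\tag{6}$$
Lemma 1 will always be applied with $b\le8\beta$, so we put $\bar\lambda=\lambda e^{8\beta}$.

We work on a torus whose side $T$ is a power of two, with $T\ge8s_J$ at level $J$. The norms $\|\cdot\|_p$ use normalized Lebesgue measure. All grids consist of cubes with integer corners whose side is a power of two. Define
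$$Z(dx)=e^{-i\xi\cdot x}Y(dx),\qquad\langle Z,f\rangle=T^{-d}\,\mathrm{Re}\int\bar f\,dZ,$$
$$w_j=s_j^{-d}w(\cdot/s_j),\qquad K_ju(x)=\int w_j(z)u(x+z)\,dz .$$
The $j$th term in the exponent of (1) is $T^d\beta_jm_j$, where
$$m_j=\|w_j*Z\|_1=\max_{|u|\le1}\langle Z,K_ju\rangle .$$
The maximum is attained at $u_j=(w_j*Z)/|w_j*Z|$, taken to be $1$ where $w_j*Z=0$. We write $h_j=K_ju_j$.

Let $\mathcal L(W)=T^{-d}\log\mathbb E_\Pi e^{T^dW}$, and define
$$W_J=\sum_{j<J}\beta_jm_j,\qquad F_J[f]=\mathcal L\big(W_J+\langle Z,f\rangle\big).$$
For a constant $b\ge0$, put $\psi_J(b)=F_J[b]$. This function is convex, and for $J=0$ it is the function $\psi_0$ of Section 3. Since $m_j\ge\langle Z,1\rangle$,
$$\psi_J(b)\ge\psi_n(\beta_n+\dots+\beta_{J-1}+b),\qquad n<J.\tag{7}$$

Let $\mathcal H_J$ be the convex hull of $\{K_ju:j\ge J,\ |u|\le1\}$. We measure how far $h\in\mathcal H_J$ is from a pure phase by $\mathcal D(h)=1-\|h\|_2^2$, and we set
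$$\Phi_J(b)=\mathcal L\Big(W_J+b\sup_{h\in\mathcal H_J}\big[\langle Z,h\rangle+c\,\mathcal D(h)\big]\Big).$$

**Proposition 1.** *If $M$ is large enough, and $s_0$ is large enough in terms of $M$, then for every $J\ge0$,*
$$\Phi_J(b)\le\psi_J(b)+\beta_J\epsilon_J,\qquad\beta_J\le b\le B_J.\tag{8}$$

We prove this by induction on $J$.

### B.2 Slowly varying fields and the first scale

**Lemma 2.** *If $h\in\mathcal H_J$ and $D=\mathcal D(h)$, then*
$$\|\nabla h\|_\infty\le\frac C{s_J},\qquad\|\nabla^nh\|_2\le\frac{C\sqrt D}{s_J^n}\quad(n=1,2),\qquad\big\|\nabla|h|\big\|_1\le\frac{CD}{s_J}.$$

*Proof.* The first bound is immediate. Write $h$ as a convex combination $\sum_kp_kh^k$ with $h^k=K_{j_k}u^k$. Then
$$1-|h|^2=\sum_kp_k\big(1-|h^k|^2+|h^k-h|^2\big).\tag{9}$$

Since $w$ is a probability density, $\min(1,|\eta|^2)\le C(1-|\hat w(\eta)|^2)$. Since $w$ is $C^2$ with compact support, each of
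$$|\eta||\hat w(\eta)|,\qquad|\eta|^2|\hat w(\eta)|,\qquad|e^{-i\eta\cdot z}-\hat w(\eta)|\quad(|z|\le1)$$
is at most $C\min(1,|\eta|)$. For $n=1,2$ and $|z|\le s_{j_k}$, Parseval's identity therefore gives
$$s_{j_k}^{2n}\|\nabla^nh^k\|_2^2+\|u^k(\cdot+z)-h^k\|_2^2+\big(1-\|u^k\|_2^2\big)\le C\,\mathcal D(h^k).\tag{10}$$
The second bound follows from (9) and (10).

For the third, $\int\nabla w=0$ implies
$$\nabla|h|^2(x)=\sum_kp_k\int\nabla w_{j_k}(z)\Big(2-2\,\mathrm{Re}\,\overline{h(x)}u^k(x+z)\Big)dz .$$
We have $2-2\,\mathrm{Re}\,\bar hu=(1-|h|^2)+(1-|u|^2)+|h-u|^2$. Hence (9) and (10) give $\|\nabla|h|^2\|_1\le CD/s_J$. Where $|h|\ge\frac12$, we have $|\nabla|h||\le|\nabla|h|^2|$. Elsewhere $|\nabla|h||\le C/s_J\le C(1-|h|^2)/s_J$. ∎

The next lemma is a coarse-graining step in the spirit of [16]. It reduces (8) to a statement about deterministic fields.

**Lemma 3.** *For $0\le b\le2B_J$,*
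$$\Phi_J(b)\le\sup_{h\in\mathcal H_J}\big(F_J[bh]+cb\,\mathcal D(h)\big)+C\beta_Js_J^{-\zeta}.$$

*Proof.* Let $\eta=s_J^{-(1-a)/2}$. The elements of $\mathcal H_J$ are bounded by $1$ and are $C/s_J$-Lipschitz. So $\mathcal H_J$ contains an $\eta$-net for the uniform norm whose cardinality has logarithm at most $CT^d(\eta s_J)^{-d}\log(2/\eta)$.

Restricting the supremum in $\Phi_J$ to the net lowers it by at most $\eta T^{-d}\int dN+2c\eta$. We bound the exponential of the maximum by the sum over the net, and then apply Lemma 1. The total error is at most
$$C\beta_J\eta+C(\eta s_J)^{-d}\log(2/\eta).$$
By (6), $(\eta s_J)^{-d}\le s_J^{-a}\eta\le C\beta_J\eta$. The error is thus at most $C\beta_J\sqrt\eta\le C\beta_Js_J^{-\zeta}$. ∎

For $J=0$, the Laplace functional of $\Pi$ gives
$$F_0[f]=\lambda T^{-d}\iint\Big(e^{A\,\mathrm{Re}(\overline{f(x)}e^{-2\pi ix_1})}-1\Big)\,\nu(dA)\,dx .$$
Let $h\in\mathcal H_0$ and $\beta\le b\le2B$. Freezing $h$ on unit cubes shows that $F_0[bh]$ is within $C/s_0$ of the average of $\psi_0(b|h|)$. By convexity,
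$$\psi_0(b|h|)\le|h|\,\psi_0(b)\le\psi_0(b)-\mu b(1-|h|^2).$$
Lemma 3 now yields
$$\Phi_0(b)\le\psi_0(b)+Cs_0^{-\zeta},\qquad\beta\le b\le2B.\tag{11}$$
This proves (8) for $J=0$ when $s_0$ is large.

In B.3 and B.4 we fix $J\ge1$ and assume (8) at all lower levels. We also fix $b\in[\beta_J,B_J]$ and a deterministic $h\in\mathcal H_J$, and we write $D=\mathcal D(h)$.

### B.3 Increasing the modulus of the field

Let $\mu_n=(\psi_n(\beta_n)-\psi_n(0))/\beta_n$, so that $\mu_0=2\mu$. For $n<J$, the induction hypothesis gives
$$\psi_{n+1}(0)\le\Phi_n(\beta_n)\le\psi_n(\beta_n)+\beta_n\epsilon_n .$$
By (7) and convexity, $\psi_{n+1}(z)\ge\psi_n(\beta_n)+\mu_nz$ for $z\ge0$. Therefore
$$\psi_{n+1}(z)-\psi_{n+1}(0)\ge\mu_nz-\beta_n\epsilon_n,\qquad\mu_{n+1}\ge\mu_n-M^{a-1}4^{-n}.\tag{12}$$
If $M$ is large, it follows that $\mu_n\ge\mu$ for all $n\le J$.

**Lemma 4.** *If $M$ is large enough, then $F_J[b|h|]\le\psi_J(b)-3cbD$.*

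*Proof.* Take a grid of side $\ell\in(\sigma s_J/2,\sigma s_J]$, where $\sigma\le1$ is a constant. Let $G=1-|h|$, and let $G_\square$ be obtained by averaging $G$ over each cube. By the Poincaré inequality and Lemma 2, $\|G-G_\square\|_1\le C\sigma D$. By Lemma 1, we can fix $\sigma$ so small that
$$F_J[b|h|]\le F_J[b(1-G_\square)]+\tfrac\mu8\,bD.\tag{13}$$

We next decouple the cubes. Replacing $W_J(Y)$ by $W_J(Y_q)+W_J(Y_{q^c})$ affects only the windows that meet both a cube $q$ and its complement. It changes $T^dW_J$ by at most
$$2\sum_{j<J}\beta_j\,N\big(\{x\in q:\operatorname{dist}(x,\partial q)\le2s_j\}\big).$$
By Lemma 1 and (6), this changes the logarithms of the partition functions below by at most $CM^{a-1}\beta_J\ell^d$. Decoupling all the cubes at once has the same cost per cube.

For a constant $z\in[0,B_J]$, let
$$\Xi(z)=T^d\mathcal L\big(W_J(Y_q)+z\langle Z,1_q\rangle\big).$$
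This does not depend on $q$, since the cubes are integer translates of each other. Under $\Pi$ the cubes are independent, so
$$|\Xi(z)-\ell^d\psi_J(z)|\le CM^{a-1}\beta_J\ell^d .$$

For $0<t\le1$, put $f_t=b(1-(1-t)G_\square)$, and let $\mathbb E_t$ refer to the law associated with $F_J[f_t]$. On $q$, the field $f_t$ equals a constant $z\ge tb$. Using (5), the decoupling bounds and (12), in that order,
$$\begin{aligned}
zT^d\,\mathbb E_t\langle Z,1_q\rangle&\ge T^d\big(F_J[f_t]-F_J[f_t1_{q^c}]\big)\\
&\ge\Xi(z)-\Xi(0)-CM^{a-1}\beta_J\ell^d\\
&\ge\ell^d\big(\mu z-CM^{a-1}\beta_J\big).
\end{aligned}$$
We also have $T^d\,\mathbb E_t\langle Z,1_q\rangle\ge-\bar\lambda\ell^d$. Since $\frac d{dt}F_J[f_t]=b\,\mathbb E_t\langle Z,G_\square\rangle$ and $G_\square\geq 0$,
$$\psi_J(b)-F_J[b(1-G_\square)]\ge b\|G\|_1\int_0^1\max\Big(\mu-\frac{CM^{a-1}}t,\,-\bar\lambda\Big)dt .$$
The integral is at least $3\mu/4$ for large $M$, and $\|G\|_1\ge D/2$. Combining this with (13) gives a gain of $\mu bD/4=3cbD$. ∎

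### B.4 Removing the phase of the field

We cannot multiply $Z$ by a phase without moving its points. The next lemma shows that cyclic shifts imitate this multiplication, with an error that is uniform over the scales.

**Lemma 5.** *Let $V_\square$ have modulus one and be constant on each cube of a grid of side $r$. There is a measure preserving bijection $\mathcal T$, mapping each cube to itself, such that $e^{-i\xi\cdot\mathcal Tx}=\overline{V_\square(x)}e^{-i\xi\cdot x}$. If $N$ has intensity at most $\bar\lambda$, then for all $j<J$,*
$$\mathbb E\Big|m_j(\mathcal TY)-\|w_j*(\overline{V_\square}Z)\|_1\Big|\le C/r .$$

*Proof.* On the cube $q$, write $V_\square=e^{2\pi i\alpha_q}$ with $\alpha_q\in[0,1)$. Let $\mathcal T$ shift $q$ cyclically by $\alpha_qe_1$. The phase identity holds because $r$ is an integer. After substituting $t\mapsto\mathcal Tt$ in the integral defining $m_j(\mathcal TY)$, the expectation is at most
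$$\bar\lambda T^{-d}\iint|w_j(\mathcal Tt-\mathcal Tx)-w_j(t-x)|\,dt\,dx .$$

The points that wrap around occupy a fraction at most $1/r$ of the torus. Pairs containing such a point therefore contribute at most $C/r$.

For the other pairs the integrand is at most $Cs_j^{-d-1}$. It vanishes unless $|t-x|\le2s_j$ and $t,x$ lie in different cubes. For fixed $t-x$ in this range, they lie in different cubes for a fraction at most $Cs_j/r$ of the points $x$. These pairs also contribute at most $C/r$. ∎

**Lemma 6.** *If $F_J[bh]\ge\psi_J(b)-cbD$, then*
$$F_J[bh]\le F_J[b|h|]+cbD+CM^{a-1}\beta_J(D+\epsilon_J)+C\beta_Js_J^{-\zeta}.$$

*Proof.* In this proof, $Y$ has the law associated with $F_J[bh]$. For a possibly random function $f$, let $\|f\|_N^2=T^{-d}\,\mathbb E\int|f|^2dN$. If $\varphi$ is deterministic, then Cauchy–Schwarz and Lemma 1 give
$$T^{-d}\,\mathbb E\int|\varphi f|\,dN\le C\|\varphi\|_2\|f\|_N.\tag{14}$$

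*Step 1: coherence at the finer scales.* For $n<J$, set
$$b_n=\sum_{j=n}^{J-1}\beta_j+b\in[\beta_n,B_n],\qquad H_n=\frac1{b_n}\Big(\sum_{j=n}^{J-1}\beta_jh_j+bh\Big)\in\mathcal H_n .$$
Then $W_J+b\langle Z,h\rangle=W_n+b_n\langle Z,H_n\rangle$. By (5), the induction hypothesis and (7),
$$F_J[bh]+cb_n\,\mathbb E\mathcal D(H_n)\le\Phi_n(b_n)\le\psi_J(b)+\beta_n\epsilon_n .$$
The assumption of the lemma now gives $\mathbb E\mathcal D(H_n)\le D+\epsilon_n/c$.

We need the same estimate with respect to $dN$. The function $\delta_n=1-|H_n|^2$ takes values in $[0,1]$ and is $C/s_n$-Lipschitz. On a grid cube $q$ of side comparable to $\sqrt{s_n}$,
$$\int_q\delta_n\,dN\le\bar\lambda\int_q\delta_n\,dx+\big(N(q)-\bar\lambda|q|\big)_++Cs_n^{-1/2}N(q).$$
By Poisson domination, the middle term has mean at most $(\bar\lambda|q|)^{1/2}$. Summing over $q$ and using (6),
$$\|\sqrt{\delta_n}\|_N^2\le C(D+\epsilon_n+s_n^{-1/4})\le C(D+\epsilon_n).$$

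In $H_n$, the weight of $h_n$ is at least $1/2$. If $n\le J-2$, the weight of $h_{n+1}$ is at least $M^{-a}/2$. Put $X=\sqrt D+\sqrt{\epsilon_J}$. Identity (9) then gives
$$\big\|\sqrt{1-|h_n|^2}\big\|_N\le C2^{J-n}X,\qquad\|h_{n+1}-h_n\|_N\le CM^{a/2}2^{J-n}X,\tag{15}$$
for $n\le J-1$ and $n\le J-2$ respectively.

*Step 2: shifting the points.* Fix $\rho_0=\min(1/4,\,c/(8\bar\lambda))$. Let $\rho$ be uniform on $[\rho_0,2\rho_0]$ and independent of $Y$; from now on $\mathbb E$ includes the average over $\rho$. Define $V=h/|h|$ where $|h|>\rho$, and $V=1$ elsewhere. The probability that $\rho$ separates $|h(x)|$ from $|h(y)|$ is at most $|h(x)-h(y)|/\rho_0$. Hence
$$\mathbb E|V(x)-V(y)|\le C|h(x)-h(y)|,\qquad\big|V|h|-h\big|\le8\rho_0(1-|h|^2).\tag{16}$$

Take a grid of side $r$, where $r\le s_J^{(1+a)/2}<2r$. On each cube, let $V_\square$ be the value of $V$ at the center. By (16) and Lemma 2, the jump of $V_\square$ across a face has mean at most $Cr/s_J$, and
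$$\mathbb E\|V_\square-V\|_1\le Cr/s_J,\qquad\mathbb E\|V_\square(\cdot+z)-V_\square\|_1\le C|z|/s_J.\tag{17}$$

Let $\mathcal T$ be given by Lemma 5. It preserves $\Pi$, so we may compute $F_J[b|h|]$ using $\mathcal TY$ in place of $Y$. The field term then becomes $b\langle Z,V_\square\,(|h|\circ\mathcal T)\rangle$. By (16) and (17), its mean differs from that of $b\langle Z,h\rangle$ by at most $cbD+Cbr/s_J$. Thus (5) and Lemma 5 give
$$F_J[bh]-F_J[b|h|]\le cbD+\frac{Cbr}{s_J}+\frac Cr+\sum_{j<J}\beta_j\,\mathbb E\Delta_j(V_\square),$$
where $\Delta_j(v)=m_j-\|w_j*(\bar vZ)\|_1$.

For $|v|=1$, testing $w_j*(\bar vZ)$ against $\bar vu_j$ shows that
$$\Delta_j(v)\le\Big\langle Z,\ x\mapsto\int w_j(z)\big(1-v(x)\overline{v(x+z)}\big)u_j(x+z)\,dz\Big\rangle.\tag{18}$$
For $s_j\le r$, we use (17) and (18) to get $\mathbb E\Delta_j(V_\square)\le Cs_j/s_J$. For $s_j>r$, we use $\mathbb E\Delta_j(V_\square)\le\mathbb E\Delta_j(V)+Cr/s_J$. Summing two geometric series,
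$$\sum_{j<J}\beta_j\frac{\min(s_j,r)}{s_J}\le C\beta_J\Big(\frac r{s_J}\Big)^{1-a}\le C\beta_Js_J^{-\zeta}.$$
By (6), the terms $br/s_J$ and $1/r$ obey the same bound. We conclude that
$$F_J[bh]-F_J[b|h|]\le cbD+C\beta_Js_J^{-\zeta}+\sum_{j<J,\ s_j>r}\beta_j\,\mathbb E\Delta_j(V).\tag{19}$$

*Step 3: linearizing the loss.* Fix $j<J$ and write
$$1-V(x)\overline{V(y)}=i\Theta(x,y)+R(x,y),\qquad\Theta(x,y)=\mathrm{Im}\big(\overline{h(x)}h(y)\big).$$
Note that $|\Theta(x,y)|\le|h(x)-h(y)|$. With $\delta=1-|h|^2$, we claim that
$$\mathbb E|R(x,y)|\le C|h(x)-h(y)|\big(|h(x)-h(y)|+\delta(x)+\delta(y)\big).$$
If $|h(x)|$ and $|h(y)|$ both exceed $\frac12$, this follows from the identity
$$R=\tfrac12|V(x)-V(y)|^2+i\big(1-|h(x)||h(y)|\big)\,\mathrm{Im}\big(\overline{V(x)}V(y)\big).$$
Otherwise $\delta(x)+\delta(y)\ge\frac34$, and it follows from (16). By Lemma 2, the contribution of $R$ to the mean of (18) is therefore at most $C(s_j/s_J)D$.

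In the contribution of $\Theta$, split $u_j(x+z)$ as $\big(u_j(x+z)-h_j(x)\big)+h_j(x)$. We have
$$\int w_j(z)\,|u_j(x+z)-h_j(x)|^2\,dz=1-|h_j(x)|^2.\tag{20}$$
For the first part, apply Cauchy–Schwarz in $z$, followed by (14), (15) and Lemma 2. This bounds it by $C(s_j/s_J)\sqrt D\,2^{J-j}X$. The second part equals $\langle Z,i\chi h_j\rangle$, where
$$\chi=\mathrm{Im}\big(\bar h\,(K_jh-h)\big)$$
is real and deterministic. So
$$\mathbb E\Delta_j(V)\le C\frac{s_j}{s_J}2^{J-j}\sqrt D\,X+\mathbb E\langle Z,i\chi h_j\rangle.\tag{21}$$

*Step 4: the last term.* Because $w$ is centered, Taylor's formula gives $\|K_jh-h\|_2\le s_j^2\|\nabla^2h\|_2$. Also $\|K_j\nabla h-\nabla h\|_2\le s_j\|\nabla^2h\|_2$. By Lemma 2,
$$\|\chi\|_2\le Cs_j^2s_J^{-2}\sqrt D,\qquad\|\nabla\chi\|_2\le Cs_js_J^{-2}\sqrt D .$$
Define $\chi_j=\chi$, and $\chi_n=\chi_{n+1}-K_n\chi_{n+1}$ for $n=j-1,\dots,0$. Then $\|\nabla\chi_n\|_2\le2\|\nabla\chi_{n+1}\|_2$ and $\|\chi_n\|_2\le s_n\|\nabla\chi_{n+1}\|_2$. Hence
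$$\|\chi_n\|_2\le C2^{j-n}\frac{s_ns_j}{s_J^2}\sqrt D,\qquad0\le n\le j.\tag{22}$$

For every real function $\varphi$ we have $\langle Z,iK_n(\varphi u_n)\rangle=0$, because $\bar u_n(w_n*Z)$ is real. By (20),
$$|K_n(\varphi u_n)-(K_n\varphi)h_n|\le\big(K_n(\varphi^2)\big)^{1/2}\big(1-|h_n|^2\big)^{1/2}.$$
For deterministic $\varphi$, (14) and (15) thus give
$$|\mathbb E\langle Z,i(K_n\varphi)h_n\rangle|\le C\|\varphi\|_2\,2^{J-n}X.\tag{23}$$

Now sum the identity
$$\chi_{n+1}h_{n+1}-\chi_nh_n=\chi_{n+1}(h_{n+1}-h_n)+(K_n\chi_{n+1})h_n$$
over $n<j$. Using (14), (15), (22) and (23),
$$\begin{aligned}
|\mathbb E\langle Z,i\chi h_j\rangle|&\le C\|\chi_0\|_2+CM^{a/2}X\sum_{n<j}2^{J-n}\|\chi_{n+1}\|_2\\
&\le C\frac{s_j}{s_J}\sqrt D\Big[(2/M)^J+M^{a/2}X\sum_{k\ge2}4^kM^{1-k}\Big].
\end{aligned}$$
Since $J\ge1$ and $M\ge8$, we have $(2/M)^J\le4\sqrt{\epsilon_J}$, and the last sum is at most $C/M$. So the bracket is at most $CX$, and (21) becomes
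$$\mathbb E\Delta_j(V)\le C\frac{s_j}{s_J}2^{J-j}\sqrt D\,X .$$
The sum in (19) is therefore at most
$$C\beta_J\sqrt D\,X\sum_{k\ge1}(2M^{a-1})^k\le CM^{a-1}\beta_J(D+\epsilon_J).\qquad∎$$

*Proof of Proposition 1.* Choose $M$ so large that the conclusions of B.3 hold and $CM^{a-1}\le\min(c,\frac14)$ in Lemma 6. Then choose $s_0$ so large that the error terms involving $s_J^{-\zeta}$ in Lemmas 3 and 6 and in (11) are each at most $\beta_J\epsilon_J/4$. Neither choice depends on $J$, because $M^\zeta\ge4$.

The case $J=0$ is (11). For $J\ge1$, we claim that every $h\in\mathcal H_J$ satisfies
$$F_J[bh]+cb\,\mathcal D(h)\le\psi_J(b)+\tfrac12\beta_J\epsilon_J .$$
This is immediate if the assumption of Lemma 6 fails. Otherwise it follows by adding Lemmas 4 and 6. Lemma 3 now gives (8). ∎

In particular, (12) and the bound $\mu_J\ge\mu$ hold at every level.

### B.5 Passing to infinite volume

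Let $P$ be a stationary scattering Gibbs process, and put $\bar m_j=\mathbb E|w_j*Z(0)|$. By (3), $\bar m_j\to\mathbb E|\Gamma|$.

Identify $Q=[0,T)^d$ with the torus. The $j$th term of $U_Q$ differs from $T^d\beta_jm_j(Y_Q)$ by at most $2\beta_j$ times the number of points of $Q$ within distance $2s_j$ of $\partial Q$. Moreover $\sum_j\beta_j\min(1,s_j/T)\to0$ as $T\to\infty$. By Lemma 1, the conditional log-partition functions in $Q$ therefore agree with those of the torus up to $o(T^d)$, uniformly in $Y_{Q^c}$. For the same reason, $\mathbb Em_j(Y_Q)\to\bar m_j$.

Apply (5) conditionally on $Y_{Q^c}$ and take expectations. For any numbers $|\vartheta_j|\le1$, we obtain
$$\sum_j\vartheta_j\beta_j\bar m_j\le\mathcal L\Big(\sum_j(1+\vartheta_j)\beta_jm_j\Big)-\mathcal L\Big(\sum_j\beta_jm_j\Big)+o(1).\tag{24}$$
Take $\vartheta_j=-1$ for $j\ge J$ and $\vartheta_j=0$ otherwise. Using $m_j\ge\langle Z,1\rangle$ and the convexity of $\psi_J$,
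$$\sum_{j\ge J}\beta_j\bar m_j\ge\psi_J(B_J)-\psi_J(0)-o(1)\ge\mu_JB_J-o(1).\tag{25}$$
Let $T\to\infty$, divide by $B_J$, and then let $J\to\infty$. This gives $\mathbb E|\Gamma|\ge\mu$.

The event $\{|\Gamma|<\mu\}$ is a translation invariant tail event. If it had positive probability, conditioning on it would give a stationary scattering Gibbs process violating the bound just proved. So $|\Gamma|\ge\mu$ almost surely.

Finally, write $\Gamma=|\Gamma|e^{2\pi i\alpha}$ with $\alpha\in[0,1)$. By (3), $\alpha$ is uniformly distributed. The conditional laws $P_\alpha$ given $\alpha$ are Gibbs, and hence so is
$$P^\circ=\int_0^1\theta_{-\alpha e_1}P_\alpha\,d\alpha .$$
For each $t$, stationarity gives $\theta_tP_\alpha=P_{\alpha+t_1}$ for almost every $\alpha$, with indices taken modulo one.

Taking $t_1\in\mathbb Z$ shows that $P^\circ$ is invariant under these translations. Taking general $t$ then shows that $\theta_{-\alpha e_1}P_\alpha=P^\circ$ for almost every $\alpha$. Thus $P=\int_0^1\theta_{\alpha e_1}P^\circ\,d\alpha$. If $t_1\notin\mathbb Z$, then $\theta_t$ does not preserve $P^\circ$, because it changes the argument of $\Gamma$. ∎

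## Appendix C. Proof of Theorem 2

We keep the notation of Appendix B. All the bounds below are uniform in $P$.

Fix $n\ge1$. By (11),
$$\psi_n(0)\le\Phi_0(B-B_n)\le\psi_0(B-B_n)+Cs_0^{-\zeta}.$$
Together with (7) and convexity, this gives $\mu_n\ge\psi_0'(B-B_n)-Cs_0^{-\zeta}/\beta_n$. By (12) and (25),
$$\mathbb E|\Gamma|\ge\psi_0'(B-B_n)-Cs_0^{-\zeta}/\beta_n-2\cdot4^{-n}.$$
Letting $s_0\to\infty$ and then $n\to\infty$,
$$\liminf_{s_0\to\infty}\mathbb E|\Gamma|\ge\psi_0'(B).\tag{26}$$

Next take $\vartheta_j=\vartheta\in(0,1]$ for all $j$ in (24). The field $B^{-1}\sum_j\beta_jh_j$ is a uniform limit of elements of $\mathcal H_0$. So the first term on the right of (24) is at most $\Phi_0((1+\vartheta)B)$, while $\mathcal L(\sum_j\beta_jm_j)\ge\psi_0(B)$. By (11),
$$\vartheta\sum_j\beta_j\bar m_j\le\psi_0((1+\vartheta)B)-\psi_0(B)+Cs_0^{-\zeta}.$$
Letting $s_0\to\infty$ and then $\vartheta\to0$,
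$$\limsup_{s_0\to\infty}\sum_j\beta_j\bar m_j\le B\psi_0'(B).\tag{27}$$

We now estimate the relative entropy on $Q=[0,T)^d$. The Gibbs property of $P^\circ$, the convexity of KL and the boundary estimate of B.5 give
$$T^{-d}\,\mathrm{KL}(P_Q^\circ|\Pi_Q)\le\sum_j\beta_j\bar m_j-\psi_0(B)+o(1),\qquad T\to\infty .$$
The density of $\Pi_Q^*$ with respect to $\Pi_Q$ is $\exp\big(B\,\mathrm{Re}\,Z(Q)-T^d\psi_0(B)\big)$. By periodicity, the mean of $Z(Q)$ under $P^\circ$ is $T^d\,\mathbb E|\Gamma|$. Hence
$$T^{-d}\,\mathrm{KL}(P_Q^\circ|\Pi_Q^*)\le\kappa+o(1),\qquad\kappa=\sum_j\beta_j\bar m_j-B\,\mathbb E|\Gamma| .$$
In particular $\kappa\ge0$. With (26) and (27), this shows that $\mathbb E|\Gamma|\to\psi_0'(B)$ and $\kappa\to0$ as $s_0\to\infty$.

Relative entropy with respect to a product measure is superadditive, and both $P^\circ$ and $\Pi^*$ are $\mathbb Z^d$-periodic. Tiling $Q$ by integer translates of a fixed grid cube $q$ and letting $T\to\infty$ gives $\mathrm{KL}(P_q^\circ|\Pi_q^*)\le\kappa|q|$. Every bounded set lies in an integer translate of such a cube, so Pinsker's inequality completes the proof. ∎

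## Appendix D. Proof of Theorem 3

Following [17, 18], we compare a Gibbs process with two opposite slow deformations of it. Constants in this appendix may depend on the model and on the translation vector.

It suffices to prove that every extremal scattering Gibbs process $P$ is stationary. Fix $y\in\mathbb R^d$. Let $\tau$ be smooth and supported in the interior of a cube $\Lambda$, with $|y|\,\|\nabla\tau\|_\infty\le\frac12$. The maps $\mathcal T_\pm x=x\pm\tau(x)y$ are diffeomorphisms with Jacobians $1\pm\iota$, where $\iota=y\cdot\nabla\tau$.

Let $P_\pm$ be the law of $\mathcal T_\pm^{-1}Y$. The Gibbs property and a change of variables give
$$\frac{dP_\pm}{dP}(Y)=e^{U_\Lambda(\mathcal T_\pm Y)-U_\Lambda(Y)}\prod_k\big(1\pm\iota(t_k)\big).$$
By Lemma 1, with norms now taken on $\mathbb R^d$,
$$\mathrm{KL}(P|P_+)+\mathrm{KL}(P|P_-)\le\mathbb E\big[2U_\Lambda(Y)-U_\Lambda(\mathcal T_+Y)-U_\Lambda(\mathcal T_-Y)\big]+C\|\nabla\tau\|_2^2 .$$

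Put $k_j=s_j^{-d}g_{\gamma_j}$ and $\omega_j=|\xi_j|+1/s_j$, so that $|\nabla^nk_j|\le Cs_j^{-d}\omega_j^n$ for $n=1,2$. Integrate $|k_j*\mathcal T_\pm Y|$ over a large cube and substitute $t\mapsto\mathcal T_\pm t$. This replaces the kernel $k_j(t-x)$ by
$$k_j^\pm(t,x)=\big(1\pm\iota(t)\big)\,k_j\big(t-x\pm(\tau(t)-\tau(x))y\big).$$
The first-order terms cancel in the sum of the two kernels, so
$$|k_j^+(t,x)+k_j^-(t,x)-2k_j(t-x)|\le Cs_j^{-d}\big(\omega_j^2|\tau(t)-\tau(x)|^2+|\nabla\tau(t)|^2\big)1_{\{|t-x|\le Cs_j\}}.$$

No smoothness of the modulus is needed, because $2|z|-|z_+|-|z_-|\le|z_++z_--2z|$ for all complex $z,z_\pm$. We obtain
$$\mathrm{KL}(P|P_+)\le C\|\nabla\tau\|_2^2+C\sum_j\beta_j\omega_j^2\min\big(s_j^2\|\nabla\tau\|_2^2,\ \|\tau\|_2^2\big).\tag{28}$$

Now choose $\tau$ equal to $1$ on $\{|x|\le R\}$.

- For $d=1$, dilate a fixed cutoff. Then $\|\nabla\tau\|_2^2\le C/R$ and $\|\tau\|_2^2\le CR$.
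- For $d=2$, take a fixed smooth function of $\log|x|/\log R$ that vanishes for $|x|\ge R^2$. Then $\|\nabla\tau\|_2^2\le C/\log R$ and $\|\tau\|_2^2\le CR^4$.

In both dimensions $\|\nabla\tau\|_\infty\to0$ as $R\to\infty$.

Under the first assumption of the theorem, (28) is at most $C\|\nabla\tau\|_2^2$. Under the second, $\omega_j\le C$ and $\beta_j\le Cs_j^{-d}$. For $d=1$ and $d=2$ respectively, the sum in (28) is then at most
$$C\sum_j\min\Big(\frac{s_j}R,\frac R{s_j}\Big)\le C,\qquad C\sum_j\min\Big(\frac1{\log R},\frac{R^4}{s_j^2}\Big)\le C .$$
Thus $\mathrm{KL}(P|P_+)$ is bounded uniformly in $R$.

On any fixed bounded set, $P_+$ coincides with $\theta_yP$ once $R$ is large. Hence $\mathrm{KL}(P|\theta_yP)<\infty$. The extremal processes $P$ and $\theta_yP$ are therefore not mutually singular, so they are equal.

Finally, suppose the Bragg amplitude $\Gamma$ at some nonzero frequency were nonzero with positive probability. Its law is rotation invariant by (3), so the tail event $\{\mathrm{Re}\,\Gamma>0\}$ would have positive probability. Conditioning on it would give a nonstationary scattering Gibbs process, which we have just excluded. ∎
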